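# Exact inference for linear regression between variables that are never jointly observed: attainable precision and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the covariates and the response of a linear regression are measured on different units in $K$ groups, the available confidence intervals for the slope are justified asymptotically. We show that, if the noise is independent of the covariates and of the group, there are randomized confidence sets with exact coverage for every sample size and all distributions. Under a rank condition and with second moments, their asymptotic size is governed by a matrix $V$ that never exceeds the covariance of the moment estimator of Arsenteva, Benadjaoud and Cardot, and can be arbitrarily smaller. If the noise also has finite Fisher information, $V$ is a lower bound. No exact set centered at an asymptotically linear estimator is asymptotically shorter, and no exact set at all improves on it by more than the factor $z_{1-\alpha}/z_{1-\alpha/2}$. For Gaussian covariates, and in a class of heavy-tailed models, the sharp bound extends to conservative sets. An example with a two-valued covariate shows that it does not extend in general: there, exactness costs an arbitrarily large factor.

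## 1 Introduction

In many in vivo experiments a measurement destroys the animal on which it is taken. A predictor such as gene expression and an outcome such as the severity of a lesion then come from different cohorts, linked only by a group label such as the dose or the time point. Arsenteva, Benadjaoud and Cardot (2024) estimate a linear regression in this setting from the means and variances within groups, and prove that a stratified bootstrap gives consistent confidence intervals. Since a group may hold only ten animals, two questions arise. Can the coverage be guaranteed in finite samples without specifying the distributions? If so, how short can the intervals be?

The first question may look hopeless. The estimators are functions of means, and there is no useful distribution-free interval for a mean (Bahadur and Savage, 1956). The exact permutation methods for regression and instrumental variables (Imbens and Rosenbaum, 2005; Lei and Bickel, 2021) need residuals, and hence joint observations.

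The moment estimator is a two-sample instrumental variable estimator (Angrist and Krueger, 1992; Inoue and Solon, 2010). That theory has been extended to weak instruments by Choi, Gu and Shen (2018), and to many groups and sparse effects by Schur et al. (2026). It uses first moments, and its guarantees are asymptotic. Unlinked regression uses whole distributions, but with one group and a known noise law (Azadkia and Balabdaoui, 2024). Without an exclusion restriction the slope is only partially identified (D'Haultfœuille, Gaillac and Maurel, 2025). We know of no exact distribution-free procedure for the present model, and of no lower bound for such procedures.

For the mean of a bounded variable, finite-sample validity is known to be compatible with efficiency (Romano and Wolf, 2000). Recent constructions use betting (Voráček and Orabona, 2025; Martinez-Taboada and Ramdas, 2026), and the preprint arXiv:2612.40567 obtains exact coverage with optimal width. Our construction borrows this martingale idea, in the form of hedging along the heat equation (Shafer and Vovk, 2001). The convolution identity from which we start is known in blind channel identification as the cross relation (Xu et al., 1995). The algebraic study of similar tests goes back to Linnik (1968), and Andrews (2012) shows that they have poor power for moment inequalities.

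In this work we start from the fact that exchanging covariates between two groups produces two variables with the same law. This gives exact confidence sets (Section 3) whose size is governed by a matrix $V$ (Section 4). The main result is a converse (Section 5): an exact procedure can use nothing about the model beyond this identity. It yields lower bounds at every distribution with the rank condition, second moments and finite Fisher information. Section 6 shows how large the gain over the bootstrap, and the cost of exactness, can be. Proofs are in Appendix B.

## 2 Identification by swapping

### 2.1 Model

There are $K\ge2$ groups. In group $k$ the covariate vector $X^k\in\mathbb R^d$ has law $P_k$, and the response is
$$Y^k=\beta^\top X'^k+\epsilon^k ,$$
where $X'^k$ is an unobserved copy of $X^k$ and $\epsilon^k$ has a law $Q$ common to all groups. All the variables $X^k,X'^k,\epsilon^k$ are independent, and the intercept is absorbed in $Q$. We put $Z=(X^1,\dots,X^K,Y^1,\dots,Y^K)$. We write $\nu_k$ for the law of $\beta^\top X^k$, and $R_k=\nu_k*Q$ for that of $Y^k$.

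The model $\mathcal M$ consists of all $\theta=(\beta,P_1,\dots,P_K,Q)$, without restriction. The following assumptions are used to evaluate the size of a confidence set, never its coverage. The first is the rank condition of Arsenteva et al.

- $\mathbf H_1$: the means $\mu_k=\mathbb EX^k$ affinely span $\mathbb R^d$.
- $\mathbf H_2$: $P_1,\dots,P_K$ and $Q$ have finite second moments.
- $\mathbf H_3$: $Q$ has an absolutely continuous density $q$ with $I(q)=\int q'^2/q<\infty$.

### 2.2 Swap functions

**Lemma 2.1.** *For every $\theta\in\mathcal M$ and $k\ne l$, the variables $Y^k+\beta^\top X^l$ and $Y^l+\beta^\top X^k$ are independent and have the same law.*

Indeed, they involve disjoint sets of variables, and both have law $\nu_k*\nu_l*Q$.

Let $\mathcal G$ be the space of families $g=(g_{kl})_{k<l}$ of real trigonometric polynomials with rational frequencies, and put
$$h_g(Z;b)=\sum_{k<l}\big[g_{kl}(Y^k+b^\top X^l)-g_{kl}(Y^l+b^\top X^k)\big].$$
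This function is bounded, and $h_g=h_g(Z;\beta)$ has mean zero. Its additive part and its sensitivity to $b$ are
$$\psi_g=\sum_k\big(\mathbb E[h_g\mid X^k]+\mathbb E[h_g\mid Y^k]\big),\qquad D(g)=\nabla_b\,\mathbb Eh_g(Z;b)\big|_{b=\beta}.$$
We define $V$ and $\sigma_c$ by
$$\sigma_c^2=c^\top Vc=\inf\{\mathbb E\psi_g^2:\ g\in\mathcal G,\ D(g)=c\},\qquad c\in\mathbb R^d. \tag{1}$$

Let $\Gamma_M$ and $\Gamma_W$ be the asymptotic covariances of the moment and optimal transport slope estimators of Arsenteva et al., for any fixed weights.

**Lemma 2.2.** *Under $\mathbf H_1$ and $\mathbf H_2$, (1) defines a positive semidefinite matrix, and $V\preceq\Gamma_M$. If moreover fourth moments are finite, the noise variance $\sigma_\epsilon^2$ is positive, and the true parameter is interior to the compact optimization set, then $V\preceq\Gamma_W$.*

## 3 Sampled data and exact pivots

We observe $n$ covariate vectors and $n$ responses in each group, that is, independent copies $Z_1,\dots,Z_n$ of $Z$, which we call rows. A possibly randomized set $C_n\subset\mathbb R^d$ is *valid* if $\mathbb P_\theta(\beta\in C_n)\ge1-\alpha$ for all $\theta\in\mathcal M$. It is *exact* if equality holds for all $\theta\in\mathcal M$. Throughout, $0<\alpha<1/2$ and $z_p=\Phi^{-1}(p)$.

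### 3.1 Sign changes

Arrange indices $(k,i)$ in disjoint pairs, the two members of a pair coming from different groups, and give each pair a weight. Both choices are made before seeing the data. To the pair $\{(k,i),(l,j)\}$ attach the difference
$$(Y_i^k-b^\top X_i^k)-(Y_j^l-b^\top X_j^l).$$
By Lemma 2.1 these differences are independent and symmetric when $b=\beta$. The usual randomization argument therefore gives the following.

**Proposition 3.1.** *Compare the weighted sum of the differences with its values under all changes of their signs, randomizing at ties. The set of $b$ not rejected at level $\alpha$ is exact for every $n\ge1$.*

This procedure is usable in small samples, but pairing can lose information. Take $d=1$, means $(0,0,1)$, and a common variance $v$ for $Y^k-\beta X^k$. At most $n$ pairs involve the third group, so a weighted sum of differences estimates $\beta$ with asymptotic variance at least $2v/n$. The moment estimator achieves $3v/(2n)$. The next construction removes this loss.

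### 3.2 A Gaussian pivot

Put $J=\lceil\log n\rceil$, $m=J^3$, $n_0=m\lfloor n/(mJ)\rfloor$ and $N=\lfloor(n-3n_0)/m\rfloor$. We use three disjoint sets of rows:

- a *pilot* sample of $n_0/m$ blocks of $m$ rows;
- a *screening* sample of $n_0$ pairs of rows;
- a *main* sample of $N$ blocks of $m$ rows.

**Block statistics.** List as $g_1,g_2,\dots$ the elements of $\mathcal G$ whose only nonzero component is $\cos\omega y$ or $\sin\omega y$, with $\omega>0$ rational, so that $g_j$ has frequency at most $j$. We identify $g_j$ with this component, and call its position $(k,l)$. For a block, let $F(b)\in\mathbb R^J$ have $j$th coordinate
$$m^{-3/2}\sum_{r,s\in\text{block}}\big[g_j(Y_r^k+b^\top X_s^l)-g_j(Y_r^l+b^\top X_s^k)\big]+J^{-1/2}\varsigma_j .$$
The $\varsigma_j$ are independent random signs, drawn anew for each block and common to all $b$. Thus $\|F(b)\|\le3J^2$.

Let $\Omega=\mathbb EF(\beta)F(\beta)^\top$, and let $D$ be the $J\times d$ matrix with rows $D(g_j)^\top$. Under $\mathbf H_1$ and $\mathbf H_2$, for large $n$, we can define
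$$V_n=(D^\top\Omega^{-1}D)^{-1},\qquad A=V_n^{1/2}D^\top\Omega^{-1}.$$

On the pilot sample, compute the moment estimator $\tilde\beta$, set to zero if undefined. Let $\widehat\Omega$ and $\widehat D$ be the averages of $F(\tilde\beta)F(\tilde\beta)^\top$ and $m^{-1/2}\partial_bF(\tilde\beta)$ over the pilot blocks. Define $\widehat V$ and $\widehat A$ by substitution. If they are undefined, or if the operator norm of $\widehat A$ exceeds $2\sqrt J$, put $\widehat V=I_d$ and $\widehat A=0$.

**Screening statistics.** These serve to reject distant values of $b$. For a pair of rows $Z,Z^\circ$ put
$$\xi(b)=\frac1{2K^2}\sum_{k<l}\int_0^1\operatorname{Re}\big[E_{kl}(Z;\omega,b)\overline{E_{kl}(Z^\circ;\omega,b)}\big]\,d\omega,$$
$$E_{kl}(Z;\omega,b)=\exp\Big(i\omega\frac{Y^k+b^\top X^l}{1+\|b\|}\Big)-\exp\Big(i\omega\frac{Y^l+b^\top X^k}{1+\|b\|}\Big).$$
Then $|\xi(b)|\le1$ and $\mathbb E\xi(\beta)=0$.

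**A stopped walk.** Let $\phi_v$ be the density of $\mathcal N(0,vI_d)$, and let $f(v,s)$ be the function $x\mapsto\phi_v(x-s)/\phi_1(x)$. Let $\Lambda(\eta)$ bound its derivatives of order at most three in $(v,s)$, over all $x$, all $v\in[\eta,1-\eta]$ and all $\|s\|\le1/\eta+1$. This bound is finite because $v$ stays away from $0$ and $1$. Choose $\eta=\eta_n\to0$ in $(0,1/4)$ so slowly that $\Lambda(\eta)+1/\eta\le\log n$ for large $n$.

For each $b$, define a walk $B_j=B_0+\sum_{i\le j}\Delta_i$ and a clock $v_j=1-\eta-\sum_{i\le j}\delta_i$. The starting point $B_0\sim\mathcal N(0,\eta I_d)$ is drawn independently of the data.

- The first $n_0$ steps use the screening pairs, with $\Delta=n_0^{-2/3}\xi(b)\,(1,0,\dots,0)^\top$ and $\delta_i=0$.
- The next $N$ steps use the main blocks, with $\Delta=\sqrt\delta\,\widehat AF(b)$ and $\delta_i=\delta:=(1-2\eta)/N$.

Every step has norm at most $\kappa=\max(n_0^{-2/3},6J^{5/2}N^{-1/2})$. Define the function of $x$
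$$e_j=f(v_j,B_j)-f(v_0,B_0)-\sum_{i\le j}\nabla_sf(v_{i-1},B_{i-1})^\top\Delta_i .$$
Let $\tau$ be the first $j\ge0$ with $\|B_j\|>1/\eta$ or $\|e_j\|_\infty>\eta/2$, and let $\tau=n_0+N$ if there is none.

Up to time $\tau$, one step changes $e_j$ by at most $\Lambda(\eta)(\delta+\kappa^2)$. This is at most $\eta/2$ for $n\ge n_*$, where $n_*$ does not depend on $\theta$. Hence $\|e_\tau\|_\infty\le\eta$. Also $\int e_\tau\phi_1=0$, since $\int f\phi_1=1$ for all $(v,s)$. So $(1-e_\tau/\eta)\phi_1$ is a probability density.

**The pivot.** Draw $G\sim\mathcal N(0,I_d)$, and toss a coin that shows heads with probability $1/(1+\eta)$. The coin, $G$ and $B_0$ are common to all $b$. On heads put
$$T_n(b)=B_\tau+\sqrt{v_\tau}\,G .$$
On tails draw $T_n(b)$ from $(1-e_\tau/\eta)\phi_1$. For $n<n_*$ put $T_n(b)=G$.

**Proposition 3.2.** *For every $n$ and every $\theta\in\mathcal M$, the law of $T_n(\beta)$ given the pilot sample and its signs is exactly $\mathcal N(0,I_d)$.*

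## 4 Asymptotic size of the confidence sets

**Proposition 4.1.** *Under $\mathbf H_1$ and $\mathbf H_2$, we have $V_n\to V$, and there is an asymptotically linear estimator $\widehat\beta$ with $\sqrt n(\widehat\beta-\beta)\rightsquigarrow\mathcal N(0,V)$. With $W_n(b)=\sqrt nV_n^{-1/2}(b-\widehat\beta)$,*
$$\sup\big\{\|T_n(b)-W_n(b)\|:\ b\in\mathbb R^d,\ \min(\|T_n(b)\|,\|W_n(b)\|)\le\eta^{-1/2}\big\}\to0$$
*in probability.*

In particular, the exact set $\{b:\|T_n(b)\|^2\le\chi^2_{d,1-\alpha}\}$ is asymptotically the Wald ellipsoid of $\widehat\beta$. No bound on $\beta$ is needed. For a single coefficient or contrast we have the following.

**Proposition 4.2.** *For every $c\ne0$ there are sets $C_n$, exact for every $n$, such that under $\mathbf H_1$ and $\mathbf H_2$ the infimum and supremum of $\{c^\top b:b\in C_n\}$ are*
$$c^\top\widehat\beta\mp z_{1-\alpha/2}\,\sigma_c/\sqrt n+o_P(n^{-1/2}).$$

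Under the conditions of Lemma 2.2, the resulting interval is asymptotically no longer than either bootstrap interval of Arsenteva et al.

## 5 Lower bounds

The model says more than Lemma 2.1. It requires $R_k$ to be the convolution of $\nu_k$ with a probability measure, which implies inequalities between variances and constrains the zeros of characteristic functions. An exact test can use none of this.

**Proposition 5.1.** *Fix $b$ and $n$. Let $\varphi(Z_1,\dots,Z_n)$ be bounded, with mean $\gamma$ under every $\theta\in\mathcal M$ with slope $b$. Let $P_1,\dots,P_K$ have finite first moments, and let $\nu_k$ be the law of $b^\top X^k$. Let $M_1,\dots,M_K$ be absolutely continuous signed measures of mass one, with finite first absolute moments, such that*
$$M_k*\nu_l=M_l*\nu_k\quad\text{for all }k,l. \tag{2}$$
*Then $\varphi$ has integral $\gamma$ under $(P_1\otimes\dots\otimes P_K\otimes M_1\otimes\dots\otimes M_K)^{\otimes n}$.*

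Fix $c\neq0$. We say that the sets $C_n$ have *radius $r$ at $\theta$* if there are statistics $\vartheta_n$, called centers, such that
$$\mathbb P_\theta\big(|c^\top b-\vartheta_n|\le r/\sqrt n\ \text{ for all }b\in C_n\big)\to1 .$$
The sets of Proposition 4.2 have every radius $r>z_{1-\alpha/2}\sigma_c$, with asymptotically linear centers.

**Proposition 5.2.** *Let $\theta$ satisfy $\mathbf H_1$–$\mathbf H_3$, and let exact sets $C_n$ have radius $r$ at $\theta$.*

*(i) Then $r\ge z_{1-\alpha}\,\sigma_c$.*

*(ii) Suppose also that $\sqrt n(\vartheta_n-c^\top\beta)=n^{-1/2}\sum_i\psi(Z_i)+o_P(1)$ at $\theta$, with $\psi$ centered and square integrable. Then $\mathbb E\psi^2\ge\sigma_c^2$ and $r\ge z_{1-\alpha/2}\,\sigma_c$.*

Part (ii) is therefore sharp. At the 95% level, part (i) leaves room for a gain of about 16% at most. In two classes of models the sharp constant holds without any condition on the centers, and for conservative sets as well.

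**Proposition 5.3.** *Let $\theta$ satisfy $\mathbf H_1$–$\mathbf H_3$ and one of the following conditions.*

*(a) The covariates are Gaussian in each group.*

*(b) For some $p>3$, the function $q(y)(1+|y|)^p$ is bounded away from zero and infinity and $\mathbb E\|X^k\|^p<\infty$ for all $k$. The characteristic functions of $\nu_1,\dots,\nu_K$ have no common real zero.*

*Then $V$ is the semiparametric efficiency bound for $\beta$ at $\theta$, and valid sets of radius $r$ at $\theta$ satisfy $r\ge z_{1-\alpha/2}\,\sigma_c$.*

Condition (b) allows Student noise with more than two degrees of freedom.

## 6 The particular case of simple linear regression

Let $d=1$, $c=1$, $\bar\mu=K^{-1}\sum_k\mu_k$ and $\Sigma_\mu=\sum_k(\mu_k-\bar\mu)^2$.

**Lemma 6.1.** *Assume $\mathbf H_1$–$\mathbf H_3$.*

*(i) If the noise is Gaussian and $X^k\sim\mathcal N(\mu_k,\sigma_X^2)$, then $V=(\sigma_\epsilon^2+2\beta^2\sigma_X^2)/\Sigma_\mu$. This is $\Gamma_M$ for equal weights.*

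*(ii) If $\beta=0$, then $V=1/(I(q)\Sigma_\mu)$ and $\Gamma_M/V\ge\sigma_\epsilon^2I(q)$, which can be arbitrarily large. The same inequality holds for $\Gamma_W$ under the conditions of Lemma 2.2.*

Case (i) is the simulation design of Arsenteva et al. By Proposition 5.3, no valid interval is asymptotically shorter there than their moment bootstrap interval. In case (ii) an exact interval can be shorter by any factor.

Finally, the conditions of Proposition 5.3 cannot be dropped. For $\mu\ne0$, let $\theta_\mu$ have $K=2$, $\beta=1$, $X^1$ uniform on $\{0,1\}$, $X^2$ uniform on $\{\mu,1+\mu\}$, and noise density
$$q(y)=4\cos^2(2\pi y)\,\mathbf 1\{|y|\le1/4\}.$$
It satisfies $\mathbf H_1$–$\mathbf H_3$, with $I(q)=16\pi^2$.

**Proposition 6.1.** *There are sets, valid for every $n$, that have radius $5\sqrt{\log(8/\alpha)}$ at every $\theta_\mu$. In contrast, exact sets of radius $r$ at $\theta_\mu$ satisfy*
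$$r\ge\frac{z_{1-\alpha}}{4\pi|\mu|}.$$

## 7 Discussion

Independence of the noise is enough for exact inference on the slope, although no residual is ever observed. Under $\mathbf H_1$–$\mathbf H_3$, the matrix $V$ measures the precision of such inference. Exactness costs nothing asymptotically in the cases of Proposition 5.3, and costs an unbounded factor in Proposition 6.1.

The pivot of Section 3.2 only shows that the bound is attained. It is randomized, and its constants are far too large for experiments with ten animals per group, where Proposition 3.1 is the usable procedure. The statements on size are pointwise in $\theta$. Both procedures require the whole noise law to be the same in all groups, as the model assumes, whereas the moment estimator remains consistent if only its mean is.

Two questions remain open: the best constant in Proposition 5.2(i), and the best radius of conservative sets outside the cases of Proposition 5.3.

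## Appendix A. Some classical theorems

**Theorem A.1** (van der Vaart, 1998, Theorem 7.2 and Examples 6.5 and 6.7). *Let the path $\lambda\mapsto\Pi_\lambda$ be differentiable in quadratic mean at $0$, with score $a$. Then $\Pi_{1/\sqrt n}^{\otimes n}$ and $\Pi_0^{\otimes n}$ are mutually contiguous, with log likelihood ratio $n^{-1/2}\sum_ia(Z_i)-\mathbb Ea^2/2+o_P(1)$. Under the former, $n^{-1/2}\sum_i\psi(Z_i)\rightsquigarrow\mathcal N(\mathbb E\psi a,\mathbb E\psi^2)$ for every centered $\psi\in L^2(\Pi_0)$.*

The image of such a path under a measurable map is again differentiable in quadratic mean, and its score is the conditional expectation of $a$ (Bickel et al., 1993, Proposition A.5.5).

**Theorem A.2** (van der Vaart, 1998, Theorem 8.11). *For such a path with $a\neq0$, any statistics $\widehat\lambda_n$ and any $r>0$,*
$$\sup_{I\text{ finite}}\liminf_n\max_{\lambda\in I}\Pi^{\otimes n}_{\lambda/\sqrt n}\big(|\widehat\lambda_n-\lambda|>r\big)\ge2\Phi(-r\|a\|_2).$$

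**Theorem A.3** (van der Vaart, 1998, Example 19.7 and Corollary 19.35). *Let $\xi_i(u)$ be i.i.d. bounded processes indexed by a bounded subset of $\mathbb R^d$, Lipschitz in $u$ with a square integrable constant. Then $\mathbb E\sup_u|\sum_{i\le n}(\xi_i(u)-\mathbb E\xi_i(u))|=O(\sqrt n)$.*

**Theorem A.4** (Massart, 1990). *The empirical distribution function of $n$ observations differs from the true one by more than $t$ in supremum norm with probability at most $2e^{-2nt^2}$.*

## Appendix B. Proofs

A tilde on $X$, $Y$ or $\epsilon$ denotes centering. Statements about suprema are in outer probability where necessary.

### Proof of Lemma 2.2

Let $\mathcal K$ be the closure of $\{(\psi_g,D(g)):g\in\mathcal G\}$ in $L^2\times\mathbb R^d$. Put $a_k=\tilde Y^k-\beta^\top\tilde X^k$. Take $g_{kl}(y)=\sin(\omega y)/\omega$ and let $\omega\to0$. Dominated convergence gives
$$(a_k-a_l,\ \mu_l-\mu_k)\in\mathcal K .$$
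By $\mathbf H_1$, the linear map $g\mapsto D(g)$ is therefore onto. The infimum of a nonnegative quadratic form over the fibers of a linear surjection is a nonnegative quadratic form, so $V$ is well defined. By continuity, $\sigma_c^2\le\mathbb E\psi^2$ whenever $(\psi,\pm c)\in\mathcal K$.

The moment estimator of $c^\top\beta$ has influence function $\psi=\sum_k\gamma_ka_k$. Its weighted least squares coefficients satisfy $\sum\gamma_k=0$ and $\sum\gamma_k\mu_k=c$. Hence $(\psi,-c)\in\mathcal K$, and $V\preceq\Gamma_M$.

Now assume fourth moments. Put $\Gamma_k=\operatorname{Cov}X^k$ and $a'_k=(\tilde Y^k)^2-(\beta^\top\tilde X^k)^2-\sigma_\epsilon^2$. Taking $g_{kl}(y)=2(1-\cos\omega(y-y_0))/\omega^2$ with $y_0=\mathbb E(Y^k+\beta^\top X^l)$ gives, in the same way,
$$(a'_k-a'_l,\ 2\Gamma_l\beta-2\Gamma_k\beta)\in\mathcal K .$$

The optimal transport estimator minimizes a weighted sum of squares of $2K$ residuals, one for the mean and one for the standard deviation in each group. These residuals vanish in the population. Their gradients in (intercept, slope, noise variance) are
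$$-(1,\mu_k,0)\qquad\text{and}\qquad-(0,2\Gamma_k\beta,1)/(2\sigma_{Y,k}),$$
where $\sigma_{Y,k}^2=\operatorname{Var}Y^k$. These gradients span $\mathbb R^{d+2}$. The influence functions of the residuals are $a_k$ and $a'_k/(2\sigma_{Y,k})$.

The estimator is consistent (Arsenteva et al., Lemma 4.2). Linearizing its first-order condition gives, for $c^\top\beta$, an influence function $\psi=\sum_k(\gamma_ka_k+\gamma'_ka'_k)$ with
$$\sum\gamma_k=\sum\gamma_k'=0,\qquad\sum(\gamma_k\mu_k+2\gamma'_k\Gamma_k\beta)=c .$$
Again $(\psi,-c)\in\mathcal K$. ∎

### Proof of Proposition 3.2

Let $n\ge n_*$ and $b=\beta$, and condition on the pilot. By Lemma 2.1 the steps are independent and centered. For each $x$, the sum in the definition of $e_j(x)$, stopped at $\tau$, is thus a bounded martingale. Hence
$$\mathbb E\big[f(v_\tau,B_\tau)(x)-e_\tau(x)\big]=\mathbb Ef(1-\eta,B_0)(x)=1,$$
because $\phi_\eta*\phi_{1-\eta}=\phi_1$. Given the walk, $T_n(\beta)$ has density
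$$\frac{f(v_\tau,B_\tau)-e_\tau+\eta}{1+\eta}\,\phi_1 .$$
The expectation of this density is $\phi_1$. ∎

### Proof of Proposition 4.1

Write $\tilde O(x_n)$ for $O_P(x_n\log^Cn)$ with some constant $C$.

*Step 1: the matrices.* By the Hoeffding decomposition, $F(\beta)$ is the sum of three uncorrelated vectors:

- the additive part $m^{-1/2}\sum_r(\psi_{g_j}(Z_r))_{j\le J}$;
- the sign term;
- a degenerate part, whose coordinates have variance at most $2/m$.

With $\Sigma=\operatorname{Cov}(\psi_{g_j})_{j\le J}$, this gives
$$\Sigma+J^{-1}I_J\preceq\Omega\preceq\Sigma+3J^{-1}I_J .$$
For large $J$ the matrix $D$ has rank $d$, and $c^\top V_nc=\min\{a^\top\Omega a:D^\top a=c\}$. This minimum is at least $\sigma_c^2$. Inserting the coefficients of any fixed $g$ with $D(g)=c$ shows that its upper limit is at most $\mathbb E\psi_g^2$. Hence $V_n\to V$.

The eigenvalues of $\Omega$ and $V_n$ lie between $\log^{-C}n$ and $\log^Cn$. Moreover
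$$A\Omega A^\top=I_d,\qquad AD=V_n^{-1/2},\qquad\|A\|\le\sqrt J .$$

Uniformly in $b$, the first and second derivatives of $F$ are bounded by a power of $\log n$ times the sum over the block of $\|X_r^k\|$ and of $\|X_r^k\|^2$, respectively. We also have $\tilde\beta-\beta=\tilde O(n^{-1/2})$. Chebyshev's inequality at $\beta$ and the mean value theorem now show that $\widehat\Omega-\Omega$ and $\widehat D-D$ are $\tilde O(n^{-1/2})$. The same then holds for $\widehat V-V_n$ and $\widehat A-A$.

*Step 2: the screening steps.* Let $\rho(b)=\mathbb E\xi(b)$. It is a constant multiple of $\sum_{k<l}\int_0^1|\mathbb EE_{kl}|^2d\omega$. Put $u=b/(1+\|b\|)$ and $a=1-\|u\|$. With $\chi_k$ and $\chi_Q$ the characteristic functions of $P_k$ and $Q$,
$$\mathbb EE_{kl}=\chi_Q(\omega a)\big[\chi_k(\omega a\beta)\chi_l(\omega u)-\chi_l(\omega a\beta)\chi_k(\omega u)\big].$$
So $\rho$ extends continuously to the ball $\|u\|\le1$.

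The $\omega$-derivative of this expression at $0$ is $i(u-a\beta)^\top(\mu_l-\mu_k)$. By $\mathbf H_1$, the extension of $\rho$ vanishes only where $u=a\beta$, that is, at $b=\beta$. At that point the map $b\mapsto(\mathbb EE_{kl})_{k<l}$, with components in $L^2[0,1]$, is differentiable. Its derivative in the direction $t$ is $i\omega a\,t^\top(\mu_l-\mu_k)+o(\omega)$ as $\omega\to0$, so the derivative is injective. By compactness,
$$C^{-1}\min(\|b-\beta\|^2,1)\le\rho(b)\le C\|b-\beta\|^2. \tag{3}$$

Under $\mathbf H_2$, Theorem A.3 applies to $\xi$ as a function of $u$. Together with Doob's inequality it gives
$$\sup_b\max_{j\le n_0}\Big|n_0^{-2/3}\sum_{i\le j}\big(\xi_i(b)-\rho(b)\big)\Big|=O_P(n_0^{-1/6}). \tag{4}$$

Up to time $\min(\tau,n_0)$ we have $\|e_j\|_\infty\le\Lambda(\eta)n_0^{-1/3}=o(\eta)$. If $\|b-\beta\|>n^{-1/7}$, then (3) gives $n_0^{1/3}\rho(b)\ge n^{1/22}$ for large $n$. So, with probability tending to one, the walk stops by leaving the ball of radius $1/\eta$ for all such $b$ at once. The remaining bounds are uniform over $\|b-\beta\|\le n^{-1/7}$.

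*Step 3: the error $e_j$ stays small.* Since $\partial_vf=\frac12\operatorname{tr}\nabla_s^2f$, Taylor's formula gives, for a main step $i\le\tau$,
$$e_i-e_{i-1}=\tfrac12\operatorname{tr}\big[\nabla_s^2f(v_{i-1},B_{i-1})(\Delta_i\Delta_i^\top-\delta I_d)\big]+O\big(\Lambda(\eta)(\kappa^3+\delta\kappa+\delta^2)\big).$$
The remainders sum to $\tilde O(n^{-1/2})$.

Cut the main steps into runs of length $L=\lceil N^{1/3}\rceil$, and replace $\nabla_s^2f$ by its value at the start of each run. The total change is
$$O\big(\Lambda(\eta)\,L(\kappa+\delta)\,N(\kappa^2+\delta)\big)=\tilde O(n^{-1/6}).$$
An unfinished run contributes $\tilde O(n^{-2/3})$. Therefore
$$\max_{j\le\tau}\|e_j\|_\infty\le\tilde O(n^{-1/6})+C\Lambda(\eta)\sum_{\text{runs}}\Big\|\sum_{i\in\text{run}}(\Delta_i\Delta_i^\top-\delta I_d)\Big\| .$$

With $(A,\beta)$ in place of $(\widehat A,b)$, the inner summands are independent, centered and bounded by $N^{-1}\log^Cn$. The sum over runs is then $\tilde O(L^{-1/2})$. Restoring $\widehat A$ adds $\tilde O(n^{-1/2})$, and restoring $b$ adds $\tilde O(1)\|b-\beta\|$. Hence
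$$\max_{j\le\tau}\|e_j\|_\infty=\tilde O(n^{-1/7})=o_P(\eta).$$
With probability tending to one, every walk thus stops only on leaving the ball or at the last step.

*Step 4: expansion of the walk.* Index the main blocks by $i\le N$. Put $t(b)=\sqrt nV_n^{-1/2}(b-\beta)$ and $U_j=N^{-1/2}\sum_{i\le j}AF_i(\beta)$. Lindeberg's theorem gives $U_N\rightsquigarrow\mathcal N(0,I_d)$, and Kolmogorov's inequality gives $\max_j\|U_j\|=O_P(1)$.

Apply Taylor's formula in $b$, and Kolmogorov's inequality to the sums of $F_i(\beta)$ and of $\partial_bF_i(\beta)-\sqrt mD$. Uniformly in $j$,
$$N^{-1/2}\sum_{i\le j}\widehat AF_i(b)=U_j+\frac jN\sqrt{\frac{Nm}n}\,t(b)+\tilde O(n^{-1/2})+\tilde O(1)\|b-\beta\|+\tilde O(\sqrt n)\|b-\beta\|^2. \tag{5}$$
Since $V_n$ is bounded, $\sqrt n\|b-\beta\|\le C\|t(b)\|$. Also $Nm/n=1-O(\eta)$. By (3)–(5), the unstopped walk satisfies
$$B_{n_0+j}=U_j+\frac jN\,t(b)+O_P(\sqrt\eta)+O_P(\eta)\|t(b)\|. \tag{6}$$
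During the screening steps it is bounded by the last two terms.

Define
$$\widehat\beta=\tilde\beta-\frac{\widehat V^{1/2}}{N\sqrt m}\sum_{i\le N}\widehat AF_i(\tilde\beta).$$
Formula (5) at $\tilde\beta$ gives $t(\widehat\beta)=-U_N+o_P(1)$. Hence $W_n(b)=U_N+t(b)+o_P(1)$.

The coin shows heads with probability tending to one, and we work on that event. There are two cases.

- If $\|W_n(b)\|\le\eta^{-1/2}$, then $t(b)=O_P(\eta^{-1/2})$, and by (6) the walk does not leave the ball.
- If $\|T_n(b)\|\le\eta^{-1/2}$, the walk has not left the ball, since otherwise $\|T_n(b)\|\ge1/\eta-\|G\|$. Then (6) at $j=N$ gives $t(b)=O_P(\eta^{-1/2})$.

In both cases $T_n(b)=B_{n_0+N}+\sqrt\eta\,G=W_n(b)+o_P(1)$, uniformly in $b$.

*Step 5: asymptotic linearity.* Let $a_n=\Omega^{-1}DV_nc$, the minimizer in Step 1. Then
$$\sqrt n\,c^\top(\widehat\beta-\beta)=-N^{-1/2}\sum_{i\le N}a_n^\top F_i(\beta)+o_P(1),$$
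and $\sigma_c^2\le a_n^\top\Sigma a_n\le a_n^\top\Omega a_n\to\sigma_c^2$. The sign term and the degenerate part are therefore negligible. The functions $\sum_ja_{nj}\psi_{g_j}$ form a minimizing sequence for the norm on the convex set in (1). They converge in $L^2$ to a limit of variance $\sigma_c^2$, whose negative is the influence function. ∎

### Proof of Proposition 4.2

Let $\widehat u$ and $u_n$ be the unit vectors along $\widehat V^{1/2}c$ and $V_n^{1/2}c$. Put
$$C_n=\{b:\ \|T_n(b)\|\le\eta^{-1/2},\ |\widehat u^\top T_n(b)|\le\zeta_n\},$$
where $\zeta_n$ gives this region standard Gaussian measure $1-\alpha$. For the finitely many $n$ where that is impossible, or where $n<n_*$, use the set of Proposition 3.1.

By rotation invariance $\zeta_n$ is deterministic, and $\zeta_n\to z_{1-\alpha/2}$. Since $\widehat u$ depends only on the pilot, Proposition 3.2 shows that $C_n$ is exact.

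We have $\widehat u-u_n=\tilde O(n^{-1/2})$ and
$$\sqrt n\,c^\top(b-\widehat\beta)=(c^\top V_nc)^{1/2}\,u_n^\top W_n(b).$$
By Proposition 4.1, $|u_n^\top W_n(b)|\le z_{1-\alpha/2}+o_P(1)$ on $C_n$. Conversely, for any small $\gamma>0$, the two points with $W_n(b)=\pm(z_{1-\alpha/2}-\gamma)u_n$ belong to $C_n$ with probability tending to one. ∎

### Proof of Proposition 5.1

Write $\Psi(P,M)$ for the integral of $\varphi$ under covariate measures $P=(P_k)$ and response measures $M=(M_k)$. It is defined for finite complex measures, and it is continuous in total variation.

*Step 1: complex measures.* Let $P'_k$ and $Q'$ be complex measures of mass one, and let $\nu'_k$ be the image of $P'_k$ under $x\mapsto b^\top x$. We claim that
$$\Psi\big(P',(\nu'_k*Q')_k\big)=\gamma. \tag{7}$$
By the Jordan decomposition, each of these measures is a combination of at most four probability measures, with complex coefficients summing to one. The left side of (7) is a polynomial in the coefficients. By hypothesis it equals $\gamma$ on the product of the real simplices, and hence on their complex affine hull. This proves (7).

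If $b=0$, then (2) says that the $M_k$ are equal, and (7) concludes. Assume from now on that $b\ne0$.

*Step 2: smoothing.* Convolve all the $M_k$ with one approximate identity whose Fourier transform is smooth and compactly supported. This preserves the hypotheses, and it converges in total variation because the $M_k$ are absolutely continuous. We may thus assume that the vector $\lambda=(\lambda_1,\dots,\lambda_K)$ of their Fourier transforms is $C^1$ with compact support.

Let $\chi_k$ be the characteristic function of $\nu_k$, which is $C^1$. On the open set $O=\{\lambda\ne0\}$, (2) gives
$$\chi_k=H\lambda_k,\qquad\text{where }H=\sum_l\chi_l\overline{\lambda_l}\big/\|\lambda\|^2 .$$
Here $H$ is $C^1$ and $H(0)=1$. Formally the noise should have Fourier transform $1/H$, but $H$ may vanish.

*Step 3: removing the zeros.* The $C^1$ curve $H(O)$ has planar measure zero. So there are arbitrarily small complex $z$ with $-z\notin H(O)$. Let $M_k^b$ be the image of $M_k$ under $y\mapsto yb/\|b\|^2$, and put
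$$P'_k=\frac{P_k+zM^b_k}{1+z}.$$
On $O$, the Fourier transform of $\nu'_k$ is $(H+z)\lambda_k/(1+z)$.

Let $\varpi$ be a smooth function with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $0<\varrho<1/2$, consider
$$\frac{(1+z)\,\varpi(\|\lambda\|/\varrho)}{H+z},$$
extended by zero outside $O$. This function is $C^1$, has compact support and equals $1$ at the origin.

By Plancherel's theorem and the Cauchy–Schwarz inequality, a function in the Sobolev space $W^{1,2}(\mathbb R)$ is the Fourier transform of an integrable function, whose $L^1$ norm is at most a constant times the Sobolev norm. The function above is therefore the transform of a complex measure $Q'$ of mass one.

The measure $M_k^\varrho=\nu'_k*Q'$ has transform $\varpi(\|\lambda\|/\varrho)\lambda_k$, which does not depend on $z$. By (7), $\Psi(P',M^\varrho)=\gamma$. Letting $z\to0$ gives $\Psi(P,M^\varrho)=\gamma$.

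*Step 4: removing the cutoff.* This step is a simple form of the Beurling–Pollard argument in spectral synthesis (see Kahane, 1970). The function $(1-\varpi(\|\lambda\|/\varrho))\lambda_k$ is bounded by $2\varrho$ and supported in a fixed compact set. Its derivative is bounded by $C\|\lambda'\|\,\mathbf 1\{\|\lambda\|\le2\varrho\}$.

Since $\lambda'=0$ almost everywhere on $\{\lambda=0\}$, this function tends to zero in $W^{1,2}$ as $\varrho\to0$. Hence $M^\varrho\to M$ in total variation, and $\Psi(P,M)=\gamma$. ∎

### Scores

Assume $\mathbf H_1$–$\mathbf H_3$. Let $\mathcal H$ be the Hilbert space of sums $\sum_k[u_k(X^k)+w_k(Y^k)]$ with centered, square integrable terms. Let $\mathcal S\subset\mathcal H$ be the closure of $\{\psi_g:g\in\mathcal G\}$. With $u_k$, $w_k$ and $s$ centered and square integrable, define
$$\begin{aligned}
\mathcal U&=\Big\{\sum_k\big(u_k(X^k)+\mathbb E[u_k(X'^k)\mid Y^k]\big)\Big\},\\
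\mathcal Q&=\Big\{\sum_k\mathbb E[s(\epsilon^k)\mid Y^k]\Big\},\\
\mathcal W&=\Big\{\sum_kw_k(Y^k):\ (w_kR_k)*\nu_l=(w_lR_l)*\nu_k\text{ for all }k,l\Big\}.
\end{aligned}$$
An element of $\mathcal Q$ has $w_kR_k=\nu_k*(sQ)$, so $\mathcal Q\subset\mathcal W$. Put $\ell=-q'/q$ and $S=\sum_k\mathbb E[X'^k\ell(\epsilon^k)\mid Y^k]$. Let $S^*$ be the coordinatewise projection of $S$ on $\mathcal S$.

For bounded $u_k$ and $s$, consider the path in $\mathcal M$
$$\lambda\mapsto\big(\beta+\lambda t,\ ((1+\lambda u_k)P_k)_k,\ (1+\lambda s)Q\big). \tag{8}$$
By $\mathbf H_2$ and $\mathbf H_3$, it is differentiable in quadratic mean for the complete data $(X^k,X'^k,Y^k)_k$, and hence for $Z$. Its score is $t^\top S$ plus the corresponding elements of $\mathcal U$ and $\mathcal Q$. Bounded functions give dense subsets of these two spaces.

**Lemma B.1.** *The orthogonal complement of $\mathcal S$ in $\mathcal H$ is $\mathcal U+\mathcal W$, and $V=(\mathbb ES^*S^{*\top})^{-1}$.*

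*Proof.* For $a\in\mathcal H$ we have $\mathbb E\psi_ga=\mathbb Eh_ga$. The pairs $(Y^k+\beta^\top X^l,X'^k)$ and $(Y^l+\beta^\top X^k,X^k)$ have the same law. So $\mathbb E[h_g\,(u_k(X^k)+u_k(X'^k))]=0$, and $\mathcal U\perp\mathcal S$.

Subtracting an element of $\mathcal U$ reduces any element of $\mathcal H$ to the form $\sum_kw_k(Y^k)$. Testing against $g_{kl}(y)=e^{i\omega y}$ shows that this sum is orthogonal to $\mathcal S$ exactly when $(w_kR_k)*\nu_l$ and $(w_lR_l)*\nu_k$ have the same Fourier transform at every rational $\omega$. By continuity, this means that it belongs to $\mathcal W$.

Next, differentiate the identity $\mathbb E_\theta h_g(Z;\beta)=0$ in $\beta$, and integrate by parts in each $\epsilon^k$. This gives
$$D(g)=-\mathbb Eh_gS=-\mathbb E\psi_gS^* .$$
Since $g\mapsto D(g)$ is onto, $\mathbb ES^*S^{*\top}$ is invertible. The infimum (1) is then the least squared norm of a $\psi\in\mathcal S$ with $\mathbb E\psi S^*=-c$, which is $c^\top(\mathbb ES^*S^{*\top})^{-1}c$. ∎

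### Proof of Proposition 5.2

We use two kinds of local alternatives.

The first kind is (8) with $s=0$ and $\lambda=n^{-1/2}$. Its score is $t^\top S+u$ with $u\in\mathcal U$. Under it, $C_n$ contains $\beta+t/\sqrt n$ with probability $1-\alpha$.

The second kind may lie outside the model. For $w\in\mathcal W$, the signed measures $M_k=(1+w_k/\sqrt n)R_k$ satisfy the hypotheses of Proposition 5.1 with $b=\beta$. Their negative parts have mass at most
$$n^{-1}\,\mathbb E\big[w_k^2\,\mathbf 1\{|w_k|>\sqrt n\}\big]=o(1/n).$$
Replacing each $M_k$ by its normalized positive part therefore changes the $n$-fold product by $o(1)$ in total variation.

Apply Proposition 5.1 to the conditional probability, given the data, that $\beta\in C_n$. Under the probability laws just defined, $C_n$ contains $\beta$ with probability $1-\alpha+o(1)$. These laws lie on a path with score $w$, by dominated convergence and the bound $|\sqrt{(1+x)_+}-1|\le|x|$.

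By contiguity, the event that defines the radius has probability tending to one under both kinds of alternatives.

(i) Fix $r'>2r$ and take $t=r'Vc/\sigma_c^2$. Then $c^\top t=r'$ and $\|t^\top S^*\|_2=r'/\sigma_c$. The event $\{\sqrt n(\vartheta_n-c^\top\beta)>r\}$ tests the alternative with score $w$ against the one with score $t^\top S+u$. Both of its error probabilities are at most $\alpha+o(1)$.

By Theorem A.1 and the Neyman–Pearson lemma, their sum is at least $2\Phi(-\|t^\top S+u-w\|_2/2)+o(1)$. Hence
$$\|t^\top S+u-w\|_2\ge2z_{1-\alpha}.$$
By Lemma B.1, the infimum of the left side over $u$ and $w$ is $r'/\sigma_c$. Let $r'\downarrow2r$.

(ii) Take an alternative of either kind, with score $a$, and set $t=0$ for the second kind. Multiply $(t,a)$ by a real number $x$. By Theorem A.1,
$$\sqrt n(\vartheta_n-c^\top\beta)-x\,c^\top t\rightsquigarrow\mathcal N\big(x(\mathbb E\psi a-c^\top t),\ \mathbb E\psi^2\big).$$
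This limit gives mass at least $1-\alpha$ to $[-r,r]$ for every $x$, so $\mathbb E\psi a=c^\top t$.

Thus $\psi\perp\mathcal U+\mathcal W$ and $\mathbb E\psi S=c$. By Lemma B.1, $\mathbb E\psi S^*=c$. The Cauchy–Schwarz inequality gives
$$\sigma_c^2=\mathbb E[\psi\,c^\top VS^*]\le\|\psi\|_2\,\sigma_c .$$
Finally, taking $x=0$ gives $r\ge z_{1-\alpha/2}\|\psi\|_2$. ∎

### Proof of Proposition 5.3

We first show that $\mathcal Q$ is dense in $\mathcal W$.

*Case (a).* Number the groups so that $\nu_1$ has the least variance. Then $\nu_k=\nu_1*\pi_k$, with $\pi_k$ Gaussian and possibly degenerate. For $w\in\mathcal W$, dividing Fourier transforms gives $w_kR_k=(w_1R_1)*\pi_k$. Since $R_k=R_1*\pi_k$, the function $w_k$ is a conditional expectation of $w_1$, and $\|w_k\|_2\le\|w_1\|_2$. It therefore suffices to show that the functions $\mathbb E[s(\epsilon^1)\mid Y^1]$ are dense among the centered elements of $L^2(R_1)$.

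If a centered $a$ is orthogonal to all of them, then $\int a(x+e)\,\nu_1(dx)=0$ for $Q$-almost every $e$. If $\nu_1$ is degenerate, this says that $a=0$. Otherwise the integral is a positive function of $e$ times the two-sided Laplace transform of $a$ multiplied by a Gaussian density. This transform converges absolutely and vanishes on a set of positive Lebesgue measure. By analyticity and uniqueness, $a=0$.

*Case (b).* The inequality $1+|y|\le(1+|x|)(1+|y-x|)$ and the moment condition show that the density of each $R_k$ is comparable to $(1+|y|)^{-p}$. Hence $\|w_k\|_2$ is equivalent to the norm, in the Sobolev space $W^{p/2,2}$, of the Fourier transform $\lambda_k$ of $w_kR_k$. The same holds for $s$ and $sQ$.

Let $w\in\mathcal W$, and let $\chi_k$ be the characteristic function of $\nu_k$. Then
$$\lambda_k=H\chi_k,\qquad\text{where }H=\sum_l\lambda_l\overline{\chi_l}\Big/\sum_l|\chi_l|^2 .$$
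Let $\varpi_T=\varpi_1(\cdot/T)$, where $\varpi_1$ is a smooth, real, even cutoff with compact support, equal to one near the origin. The $\chi_k$ have $\lfloor p\rfloor\ge p/2$ continuous derivatives and no common zero, so $\varpi_TH\in W^{p/2,2}$.

This function is Hermitian and vanishes at $0$. It is therefore the transform of $sQ$ for a real centered $s\in L^2(Q)$. The corresponding element of $\mathcal Q$ has transforms $\varpi_T\lambda_k$, which converge to $\lambda_k$ in $W^{p/2,2}$ as $T\to\infty$.

*Conclusion.* In both cases the nuisance scores $\mathcal U+\mathcal Q$ are dense in $\mathcal U+\mathcal W$. By Lemma B.1, $S^*$ is the efficient score and $V$ is the efficiency bound.

For any $\gamma>0$, there is thus a path (8) with $t=Vc/\sigma_c^2$ whose score has norm at most $1/\sigma_c+\gamma$. Along it $c^\top t=1$. Put $\widehat\lambda_n=\sqrt n(\vartheta_n-c^\top\beta)$. By validity and contiguity, the left side in Theorem A.2 is at most $\alpha$. Hence $r(1/\sigma_c+\gamma)\ge z_{1-\alpha/2}$. ∎

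### Proof of Lemma 6.1

(i) Put $\sigma_Y^2=\sigma_\epsilon^2+\beta^2\sigma_X^2$ and $v=\sigma_Y^2+\beta^2\sigma_X^2$. The score is
$$S=\sum_k\big[\mu_k\tilde Y^k/\sigma_Y^2+\beta\sigma_X^2\big((\tilde Y^k)^2-\sigma_Y^2\big)/\sigma_Y^4\big].$$
The sums $\sum_k\tilde Y^k$ and $\sum_k((\tilde Y^k)^2-\sigma_Y^2)$ lie in $\mathcal Q$, as the choices $s=\tilde\epsilon$ and $s=\tilde\epsilon^2-\sigma_\epsilon^2$ show. Subtract suitable multiples of them from $S$, and then the element of $\mathcal U$ with $u_k=(\mu_k-\bar\mu)\beta\tilde X^k/v$. What remains is
$$v^{-1}\sum_k(\mu_k-\bar\mu)(\tilde Y^k-\beta\tilde X^k).$$
This lies in $\mathcal S$ by the proof of Lemma 2.2, so it is $S^*$. Hence $V=v/\Sigma_\mu$, which is the variance in Lemma 5.1 of Arsenteva et al. for equal weights.

(ii) When $\beta=0$, we have $S=\sum_k\mu_k\ell(Y^k)$. The space $\mathcal U$ consists of the sums $\sum_ku_k(X^k)$, and $\mathcal W$ of the sums $\sum_kw(Y^k)$ with a common $w$. So $S^*=\sum_k(\mu_k-\bar\mu)\ell(Y^k)$, which gives $V$.

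In the notation of the proof of Lemma 2.2, $\gamma'_k=0$ when $\beta=0$, because the gradients of the standard deviation residuals then involve only the noise variance. Both estimators therefore have a variance of the form $\sigma_\epsilon^2\sum\gamma_k^2$ with $\sum\gamma_k(\mu_k-\bar\mu)=1$. This is at least $\sigma_\epsilon^2/\Sigma_\mu$.

Finally, let $Q$ be the equal mixture of $\mathcal N(-1,s^2)$ and $\mathcal N(1,s^2)$. Then $\sigma_\epsilon^2\ge1$. With $g(y)=\sin2\pi y$, we have $I(q)\ge(\mathbb Eg'(\epsilon))^2/\mathbb Eg(\epsilon)^2$, which tends to infinity as $s\to0$. ∎

### Proof of Proposition 6.1

*Exact sets.* Under $\theta_\mu$, the pairs $(Y^1+X^2,X^2)$ and $(Y^2+X^1,X^1+\mu)$ have the same law. Hence
$$D(g)=\mu\,\mathbb Eg_{12}'(Y^1+X^2)=\mu\,\mathbb E\big[\mathbb E(h_g\mid Y^1)\,\ell(\epsilon^1)\big].$$
It follows that $|D(g)|\le4\pi|\mu|\,\|\psi_g\|_2$, and so $V\ge(4\pi\mu)^{-2}$. Now apply Proposition 5.2(i).

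*A valid set.* Put $t_n=\sqrt{\log(8/\alpha)/(2n)}$. Let $\widehat R_k$ and $\widehat\nu_{k,b}$ be the empirical laws of the $Y_i^k$ and of the $bX_i^k$. Let $C_n$ be the set of $b$ for which there is a probability measure $Q'$ such that, for $k=1,2$, the law $\widehat\nu_{k,b}*Q'$ is within Kolmogorov distance $2t_n$ of $\widehat R_k$. Scaling and convolution do not increase this distance. Theorem A.4, applied to the four samples, thus shows that $C_n$ is valid.

*Consistency at $\theta_\mu$.* Work on the almost sure event that the four empirical laws converge. Along any subsequence, let $b_n\in C_n$, with associated measures $Q'_n$. Then $\widehat\nu_{k,b_n}*Q'_n$ converges weakly to $R_k$.

Since $\widehat\nu_{1,b_n}$ has atoms of mass close to $1/2$ at $0$ and at $b_n$, the sequence $Q'_n$ is tight and $b_n$ is bounded. Any limit $(b,Q')$ reproduces $R_1$ and $R_2$. Comparing their means gives $b\mu=\mu$. So $\sup_{b\in C_n}|b-1|\to0$, with the convention $\sup\emptyset=0$.

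*The radius.* Let $\widehat F$ be the distribution function of $\widehat R_1$, and let $\widehat p$ be the frequency of ones among the $X_i^1$. We may assume that $\widehat p\in[2/5,3/5]$ and $C_n\subset[3/4,5/4]$. For $b\in C_n$, the distribution function $H$ of $Q'$ satisfies
$$\big|\widehat F(y)-(1-\widehat p)H(y)-\widehat pH(y-b)\big|\le2t_n\quad\text{for all }y.$$
Since $\widehat F(-1/4)=0$ and $\widehat F(5/4)=1$, we get $H(-1/4)\le5t_n$ and $1-H(1/2)\le5t_n$. Taking $y=0$ and $y=b$ then gives
$$|\widehat F(0)-(1-\widehat p)H(0)|\le5t_n,\qquad|\widehat F(b)-(1-\widehat p)-\widehat pH(0)|\le5t_n .$$
So $\widehat F(b)$ is within $13t_n$ of $1-\widehat p+\widehat p\,\widehat F(0)/(1-\widehat p)$, which does not depend on $b$.

The density of $R_1$ is continuous and equals $2$ at the point $1$. By asymptotic equicontinuity of the empirical process, uniformly over $b,b'\in C_n$,
$$26t_n\ge|\widehat F(b)-\widehat F(b')|=(2+o_P(1))|b-b'|+o_P(n^{-1/2}).$$
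The diameter of $C_n$ is thus at most $14t_n$ with probability tending to one. Since $7t_n\sqrt n\le5\sqrt{\log(8/\alpha)}$, the claim follows. ∎
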